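\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[font=small]{caption}
\usepackage{tcolorbox}
\usepackage{hyperref}
\hypersetup{hidelinks}
\tcbset{colback=white, colframe=black, sharp corners, boxrule=0.5pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\title{\textbf{Newton's Method on the Simplex and the Spectrahedron\\ with a Nearly Dimension-Free Number of Linear Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many linear systems are needed to minimize a convex function over the simplex or the spectrahedron. Suppose that the gradient and the Hessian are Lipschitz continuous in the $\ell_1$-norm (respectively, the nuclear norm), with known constants $L_1$ and $L_2$. We construct an accelerated Newton method that reaches accuracy $\tilde O(L_1/k^3 + L_2/k^{7/2})$ with a budget of $k$ linear systems. All its other operations are explicit, and the dimension enters the bound only through logarithms. As a consequence, matrix games with bounded payoffs, and their semidefinite analogues, can be solved to accuracy $\eps$ with $\tilde O(\eps^{-2/3})$ linear systems, compared with $\tilde O(\eps^{-1})$ iterations of smoothing or mirror-prox. We also prove lower bounds $\Omega(L_1/k^3)$ for quadratic problems on the simplex and $\Omega(\eps^{-2/3})$ for matrix games. They hold in polynomially large dimension for all deterministic methods that access the matrix only through products and Newton systems with arbitrary diagonal scaling. On these two classes our method is of this type, and so it is optimal among such methods up to logarithmic factors.
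\end{abstract}

\section{Introduction}

We are interested in the constrained problem
\begin{equation}\label{Main}
f^\star \;=\; \min_{x \in Q} f(x),
\end{equation}
where $f$ is convex and $Q$ is the standard simplex $\Delta_n$ or the spectrahedron $\{X \succeq 0 : \tr X = 1\}$ of order $n$. The natural norms for these sets are the $\ell_1$-norm and the nuclear norm, and the natural distance function $d$ is the entropy. If the gradient of $f$ is $L_1$-Lipschitz, the fast gradient method solves~\eqref{Main} at the rate $O(L_1 \ln n / k^2)$ by explicit steps~\cite{Nes05}.

Second-order methods have better rates. Doikov~\cite{Doi26} recently showed that an unconstrained Euclidean problem with $L_2$-Lipschitz Hessian can be solved at the rate $O(1/k^3)$ with one linear system per iteration. He extended this rate to problem~\eqref{Main}, but there each iteration must solve a subproblem of the form
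\begin{equation}\label{Sub}
\min_{y \in Q} \Bigl[\, q(y) \;:=\; \tfrac12 \la G(y - x), y - x \ra - \la c, y \ra + d(y) \,\Bigr],
\end{equation}
where $G$ is a multiple of the Hessian. This is not a linear system, and it can contain the whole difficulty of~\eqref{Main}. For instance, if $f$ is quadratic, then $L_2$ can be taken arbitrarily small and one subproblem gives any desired accuracy. Interior-point methods do reduce quadratic problems to linear systems, but their bounds grow as $\sqrt n$.

This leaves a basic question. \emph{If we can solve only linear systems, and their number must be nearly independent of the dimension, how much faster than the fast gradient method can Newton's method be?} We give a method whose only implicit operation is the solution of a system
\begin{equation}\label{System}
\boxed{\;\bigl(I + \alpha \nabla^2\varphi(s) \nabla^2 f(y)\bigr) u \;=\; r, \qquad \alpha > 0,\;}
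\end{equation}
where $\varphi$ is the conjugate of $d$, that is, log-sum-exp or log-trace-exp. We also show that its dependence on $L_1$ cannot be improved, apart from logarithms, in a natural model of deterministic Newton-type methods on the simplex. Table~\ref{Tab} compares the bounds.

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l l c c}
\toprule
Method & One iteration & Smooth $f$ & Matrix game \\
\midrule
Fast gradient, smoothing~\cite{Nes05} & explicit step & $(L_1/\eps)^{1/2}$ & $\eps^{-1}$ \\
Interior-point~\cite{NN94} & linear system & $\sqrt n$ (quadratic $f$) & $\sqrt n$ \\
Primal Newton~\cite{Doi26} & nonlinear subproblem & $(L_2/\eps)^{1/3}$ & \\
Non-Euclidean proximal~\cite{CGM25} & nonlinear subproblem & $(L_2/\eps)^{2/7}$ & \\
Matrix--vector method~\cite{KOS26} & nonlinear subproblem & & $\eps^{-2/3}$ \\
\midrule
\textbf{Theorem~\ref{ThUpper}, Corollary~\ref{CorGames}} & linear system & $(L_1/\eps)^{1/3} + (L_2/\eps)^{2/7}$ & $\eps^{-2/3}$ \\
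\textbf{Lower bound, Theorem~\ref{ThLower}} & oracle~\eqref{Oracle} & $(L_1/\eps)^{1/3}$ (quadratic $f$) & $\eps^{-2/3}$ \\
\bottomrule
\end{tabular}
\caption{Number of iterations to reach accuracy $\eps$ on the simplex. Payoffs of the games lie in $[-1,1]$. Here and in the notation $\tilde O(\cdot)$ we omit powers of $\ln n$ and of the logarithm of the number of iterations. The lower bounds are for deterministic methods and polynomially large $n$.}
\label{Tab}
\end{table}

\paragraph{Related Literature.}
The exponent $2/7$ is due to Monteiro and Svaiter~\cite{MS13}. It is optimal for Euclidean second-order methods~\cite{ASS19}, and it was carried over to other norms in~\cite{CGM25}, where oracle calls are counted. Our outer loop is a contracting proximal method~\cite{DN20}. As in~\cite{Doi26}, we fix its parameters in advance and use the contraction to make the subproblems easy for Newton's method. The idea of bounding only the total cost of the subproblems under a fixed schedule comes from Kovalev and Gasnikov~\cite{KG22}.

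The bound $\tilde O(1/\eps)$ for matrix games and eigenvalue optimization goes back to~\cite{Nem04,Nes05,Nes07}. The work closest to ours is the ball acceleration of Carmon et al.~\cite{CJJ20}. It minimizes quasi-self-concordant functions~\cite{Bac10,Doi25} of a \emph{Euclidean} variable by linear systems, and gives the exponent $2/3$ for softmax objectives. The dual of a quadratic problem on the simplex is of this kind, so in that special case we regard the upper bound with exponent $1/3$ as implicit in~\cite{CJJ20}. When both players of a game use the simplex, passing to the Euclidean norm costs a power of $n$.

Ball acceleration was extended to the entropy in~\cite{CJJS24}, with the subproblems solved by stochastic first-order methods. Karmarkar, O'Carroll and Sidford~\cite{KOS26} solve matrix games with $\tilde O(\eps^{-2/3})$ matrix--vector products. Their count does not include the nonlinear subproblems that are solved between the products. Lower bounds for matrix--vector products were proved by Kornowski and Shamir~\cite{KS25}.

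Our inner procedures use classical tools: short-step and long-step path-following~\cite{NN94}, and damped Newton steps for composite functions~\cite{TKC15}.

\paragraph{Contributions.}
To our knowledge, Corollary~\ref{CorGames} is the first bound for games on two simplices, or on two spectrahedra, in which the number of linear systems is $o(1/\eps)$ and only polylogarithmic in the dimension. We are also not aware of an earlier bound of this kind that improves on $\eps^{-1/2}$ for general objectives with Lipschitz gradient and Hessian on these sets.

Section~\ref{SecClass} states the assumptions. In Section~\ref{SecLin} we solve~\eqref{Sub} by linear systems, at a cost that grows linearly with the length of the step. In Section~\ref{SecProx} we deduce that a proximal step has a cost that grows linearly with the Bregman distance it covers. These distances have a bounded sum along the accelerated method, which gives the main result in Section~\ref{SecRate}. Section~\ref{SecGames} treats games and semidefinite problems.

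The lower bounds are proved in Section~\ref{SecLower}. The usual tridiagonal quadratic is of no use there, since one linear system solves it. We replace it by a chain whose links are transmitted by the constraints $x \geq 0$ and cancel in the linear systems.

\section{Problem Class and Geometry}\label{SecClass}

Let $\V$ be a finite-dimensional space with a norm $\|\cdot\|$, and let $\|\cdot\|_*$ be the dual norm on $\V^*$. Let $Q$ be a compact convex subset of the unit ball. We fix a continuous $1$-strongly convex function $d$ on $Q$ with $\min_Q d = 0$, and a number $\Theta \geq \max\{1, \max_Q d\}$. Put
$$
\varphi(s) := \max_{x \in Q}\bigl[\la s, x\ra - d(x)\bigr], \qquad
\beta(s; x) := d(x) + \varphi(s) - \la s, x \ra .
$$
The maximum is attained at $\nabla\varphi(s) \in Q$. Strong convexity of $d$ is equivalent to $\nabla\varphi$ being $1$-Lipschitz. The function $\beta(s;\cdot)$ is the Bregman divergence from the point $\nabla\varphi(s)$, and
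\begin{equation}\label{Breg}
\beta(s; x) \;\geq\; \tfrac12\|x - \nabla\varphi(s)\|^2, \qquad \beta(0; x) = d(x).
\end{equation}
We call the pair $(Q,d)$ \emph{admissible} if, in addition, $\varphi \in C^3$ and
\begin{equation}\label{Adm}
|D^3\varphi(s)[u]^3| \;\leq\; 2\|u\|_* \, D^2\varphi(s)[u]^2, \qquad s, u \in \V^*.
\end{equation}
This condition involves only the restrictions of $\varphi$ to lines, which is what allows us to treat matrices. There are three basic examples; in the first two we take $n \geq 3$.

\begin{itemize}
\item \emph{Simplex.} Take the $\ell_1$-norm, $d(x) = \ln n + \sum_i x_i \ln x_i$ and $\Theta = \ln n$. Then $\varphi(s) = \ln(\frac1n\sum_i e^{s_i})$. The numbers $D^2\varphi(s)[u]^2$ and $D^3\varphi(s)[u]^3$ are the variance and the third central moment of a random variable with values in $[-\|u\|_*, \|u\|_*]$. This gives~\eqref{Adm}, and also $D^2\varphi(s)[u]^2 \leq \|u\|_*^2$.

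\item \emph{Spectrahedron.} Take the nuclear norm, $d(X) = \ln n + \tr(X \ln X)$ and $\Theta = \ln n$. Then $\varphi(S) = \ln(\frac1n \tr e^S)$. By Stahl's theorem~\cite{Sta13}, for symmetric $S$ and $U$ there is a nonnegative measure $\mu$ on $[\lambda_{\min}(U), \lambda_{\max}(U)]$ such that $\tr e^{S + tU} = \int e^{t\lambda}d\mu(\lambda)$ for all $t$. Hence the same argument applies. An inequality of type~\eqref{Adm} for this function appears in~\cite{LC19}.

\item \emph{Euclidean ball.} Take $d(x) = 1 - (1 - \|x\|_2^2)^{1/2}$ and $\Theta = 1$. Along a line with unit direction, $\varphi$ has the form $(a + t^2)^{1/2} - 1$ with $a \geq 1$. Thus $\varphi'' \leq 1$ and $|\varphi'''|/\varphi'' = 3|t|/(a + t^2) \leq 3/2$.
\end{itemize}

We assume that $f$ is twice continuously differentiable near $Q$, and that for some $L_1 > 0$
\begin{equation}\label{A1}
0 \;\leq\; \la \nabla^2 f(x)h, h\ra \;\leq\; L_1\|h\|^2, \qquad x \in Q,\; h \in \V.
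\end{equation}
We also assume that, whenever $x, x + h \in Q$, the function $\chi(t) := \la\nabla^2 f(x + th)h, h\ra$ is absolutely continuous on $[0,1]$ and satisfies, almost everywhere,
\begin{equation}\label{A2}
|\chi'(t)| \;\leq\; L_2\|h\|^3 + \kappa\|h\|\chi(t).
\end{equation}
Here $L_2, \kappa \geq 0$. We denote this class by $\mathcal F(L_1, L_2, \kappa)$. A function with $L_2$-Lipschitz Hessian satisfies~\eqref{A2} with $\kappa = 0$. The parameter $\kappa$ will be needed for games.

We work in exact arithmetic and count the systems~\eqref{System}. Apart from the initialization, our method makes $O(1)$ vector operations and evaluations of $\nabla f$, $\nabla^2 f$, $d$, $\nabla\varphi$ and $\nabla^2\varphi$ per system. On the spectrahedron, the last three are given by an eigendecomposition. All constants in $O(\cdot)$ are absolute.

\section{Linearization of One Bregman Step}\label{SecLin}

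In this section and the next one, we fix $M > 0$ and $\eta \in (0, \frac15]$, and we write
$$
\ell \;:=\; \ln\frac{2 + M}{\eta}.
$$
Consider problem~\eqref{Sub} with $x \in Q$, $c \in \V^*$, and a self-adjoint $G$ such that $0 \leq \la Gh,h\ra \leq M^2\|h\|^2$ for all $h$. Its solution $\bar y$ satisfies $\bar y = \nabla\varphi(c - G(\bar y - x))$. We approach it from the explicit step $\nabla\varphi(c)$ by switching on the quadratic term gradually. For $z \in \V$, put
$$
\hat G := G/M^2, \qquad |z| := \la \hat G z, z\ra^{1/2}, \qquad y(z) := \nabla\varphi(c - \hat G z), \qquad r_\tau(z) := z - \tau(y(z) - x).
$$

\begin{tcolorbox}
\textbf{Procedure 1.} Set $z := 0$ and $\tau := \min\{\frac1{18}, M^2\}$. Repeat:
\begin{enumerate}
\item Set $\tau := \min\bigl\{M^2,\; \tau\bigl(1 + \frac{1}{8(1 + |z|)}\bigr)\bigr\}$.
\item Set $z := z - \bigl(I + \tau\nabla^2\varphi(c - \hat G z)\hat G\bigr)^{-1} r_\tau(z)$.
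\item If $\tau = M^2$ and $|r_\tau(z)|^2 \leq \eta/50$, return $y := y(z)$.
\end{enumerate}
\end{tcolorbox}

The matrix in Step 2 is invertible, since a product of two positive semidefinite operators has nonnegative eigenvalues.

\begin{lemma}\label{LemQP}
Procedure 1 returns $y \in Q$ with $M^2(q(y) - q(\bar y)) \leq \eta/100$. It solves $O(\ell(1 + \rho))$ linear systems, where $\rho := M\la G(\bar y - x), \bar y - x\ra^{1/2}$.
\end{lemma}

\begin{proof}
For the analysis only, write $\hat G = B^*B$, where $B$ maps $\V$ to a Euclidean space. Then $\|Bh\|_2 \leq \|h\|$ and $\|B^*w\|_* \leq \|w\|_2$. Define
$$
\psi(w) := \varphi(c - B^*w) + \la Bx, w\ra, \qquad P_\tau(w) := \tau\psi(w) + \tfrac12\|w\|_2^2 .
$$
We have $I \preceq \nabla^2 P_\tau \preceq (1 + \tau)I$. At $w = Bz$,
$$
\nabla P_\tau(w) = Br_\tau(z), \qquad \nabla^2 P_\tau(w)B = B\bigl(I + \tau\nabla^2\varphi(c - \hat G z)\hat G\bigr), \qquad \|w\|_2 = |z|.
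$$
Hence Step 2 is the pure Newton step for $P_\tau$. By~\eqref{Adm},
$$
|D^3P_\tau(w)[u]^3| \;\leq\; 2\|u\|_2 \cdot \tau D^2\psi(w)[u]^2 \;\leq\; 2\bigl(D^2P_\tau(w)[u]^2\bigr)^{3/2}.
$$
So $P_\tau$ is standard self-concordant for \emph{every} $\tau > 0$. Let $w_\tau$ be its minimizer, and let
$$
\nu \;=\; \nu_\tau(w) \;:=\; \la\nabla P_\tau(w), \nabla^2P_\tau(w)^{-1}\nabla P_\tau(w)\ra^{1/2}
$$
be the Newton decrement. If $\nu < 1$ and $w^+$ is the Newton iterate, then~\cite[Theorems 4.1.13 and 4.1.14]{Nes04} and $\nabla^2P_\tau \succeq I$ give
\begin{equation}\label{SC}
\|w - w_\tau\|_2 \leq \frac{\nu}{1 - \nu}, \qquad \nu_\tau(w^+) \leq \Bigl(\frac{\nu}{1 - \nu}\Bigr)^2 .
\end{equation}

We claim that $\nu_\tau(w) \leq \frac19$ before each execution of Step 1. Initially, $\nu_\tau(0) \leq \tau\|y(0) - x\| \leq \frac19$. If Step 1 replaces $\tau$ by $\tau' = (1 + \delta)\tau$, then $\nabla P_{\tau'}(w) = (1 + \delta)\nabla P_\tau(w) - \delta w$ and $\nabla^2P_{\tau'} \succeq \nabla^2P_\tau \succeq I$. Therefore
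$$
\nu_{\tau'}(w) \;\leq\; \tfrac19(1 + \delta) + \delta\|w\|_2 \;\leq\; \tfrac19 + \tfrac18 \;<\; \tfrac14,
$$
and by~\eqref{SC} Step 2 restores the bound $\frac19$.

The optimality condition for $\bar y$ shows that $w_{M^2} = M^2B(\bar y - x)$, a vector of norm $\rho$. The point $w_\tau$ minimizes $\psi + \frac1{2\tau}\|\cdot\|_2^2$, so its norm is nondecreasing in $\tau$. Thus~\eqref{SC} gives $|z| \leq \rho + \frac18$ in Step 1, and $\tau$ reaches $M^2$ after $O((1 + \rho)\ln(2 + M))$ iterations. From then on, each iteration divides $\nu$ by at least $7$. Since $|r_\tau(z)|^2 \leq (1 + M^2)\nu^2$, the procedure stops after $O(\ell)$ further iterations.

It remains to check the accuracy. Let $w = Bz$ and $y = y(z)$ be the final points. For $y' \in Q$,
$$
q(y') \;\geq\; \la w, B(y' - x)\ra - \tfrac{1}{2M^2}\|w\|_2^2 - \la c, y'\ra + d(y'),
$$
and the right-hand side is smallest at $y' = y$. Subtracting its minimum from $q(y)$, we obtain
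$$
M^2\bigl(q(y) - q(\bar y)\bigr) \;\leq\; \tfrac12\|w - M^2B(y - x)\|_2^2 \;=\; \tfrac12|r_{M^2}(z)|^2 \;\leq\; \eta/100 .
$$
\end{proof}

\section{Properties of One Proximal Step}\label{SecProx}

Now let $g \in \mathcal F(M^2, M, M)$ and $s \in \V^*$. We want to minimize $F := g + \beta(s;\cdot)$ over $Q$. For $x \in Q$, define the model and the local norm
\begin{align*}
m_x(y) &:= g(x) + \la\nabla g(x), y - x\ra + \tfrac12\la\nabla^2g(x)(y - x), y - x\ra + \beta(s;y),\\
\|h\|_x^2 &:= \la\nabla^2g(x)h,h\ra + \|h\|^2 .
\end{align*}
The model is $1$-strongly convex with respect to $\|\cdot\|_x$. Up to a constant, it is the function $q$ from~\eqref{Sub} with $G = \nabla^2g(x)$ and $c = s - \nabla g(x)$.

Let $x + h \in Q$ and $M\|h\| \leq 1$. By~\eqref{A2}, the function $X(t) := \|h\|_{x + th}^2$ satisfies $|X'| \leq X$. Hence $|X(t) - X(0)| \leq (e^t - 1)X(0)$. Since $\int_0^1(1 - t)(e^t - 1)\,dt = e - \frac52 < \frac14$, Taylor's formula gives
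\begin{equation}\label{Taylor}
|F(x + h) - m_x(x + h)| \;\leq\; \tfrac14\|h\|_x^2 .
\end{equation}

We measure the true and the predicted residuals by
$$
E(x) := M^2\bigl(F(x) - \min_Q F\bigr), \qquad \Delta(x) := M^2\bigl(F(x) - \min_Q m_x\bigr).
$$
They are related as follows:
\begin{equation}\label{Cert}
\Delta(x) \leq \tfrac14 \quad\Longrightarrow\quad E(x) \leq 2\Delta(x).
\end{equation}
To see this, assume $E(x) > 0$ and let $\bar v$ minimize $F$. Put $\theta := \min\{1, (2E(x))^{-1/2}\}$ and $h := \theta(\bar v - x)$. Strong convexity of $F$ gives $M\|h\| \leq 1$. By strong convexity of $m_x$ and~\eqref{Taylor},
$$
m_x(x + \tfrac h2) \;\leq\; \tfrac12F(x) + \tfrac12m_x(x + h) - \tfrac18\|h\|_x^2 \;\leq\; \tfrac12F(x) + \tfrac12F(x + h).
$$
Convexity of $F$ now yields $\Delta(x) \geq \theta E(x)/2$. If $E(x) > \frac12$, this exceeds $\frac14$. Otherwise $\theta = 1$, and~\eqref{Cert} follows.

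\begin{tcolorbox}
\textbf{Procedure 2.} Given $F$, a tolerance $\eta$ and a point $x \in Q$, repeat:
\begin{enumerate}
\item Apply Procedure 1 to $m_x$ to get $y$. Set $\Gamma := M^2(F(x) - m_x(y))$.
\item If $\Gamma \leq \eta$, return $x$.
\item Set $x := x + \alpha(y - x)$, where $\alpha := \min\{1, (3\Gamma)^{-1/2}\}$.
\end{enumerate}
\end{tcolorbox}

A long Newton step is expensive by Lemma~\ref{LemQP}. However, its cost and the decrease of $M^2F$ that it guarantees are both of order $\sqrt\Gamma$, up to the factor $\ell$. So the decrease pays for the work.

\begin{lemma}\label{LemDamped}
Started at $x_{\rm in}$, Procedure 2 returns a point $x_{\rm out}$ with $E(x_{\rm out}) \leq 3\eta$. The number of linear systems is
$$
O\Bigl(\ell\Bigl[\ln\tfrac1\eta + M^2\bigl(F(x_{\rm in}) - F(x_{\rm out})\bigr)\Bigr]\Bigr).
$$
\end{lemma}

\begin{proof}
Consider one pass, write $\Delta = \Delta(x)$, and let $\bar y$ minimize $m_x$. By Lemma~\ref{LemQP} and strong convexity,
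$$
\Delta \leq \Gamma + \tfrac{\eta}{100}, \qquad M^2\|\bar y - x\|_x^2 \leq 2\Delta, \qquad M^2\|y - \bar y\|_x^2 \leq \tfrac{\eta}{50}.
$$
In particular, the pass costs $O(\ell(1 + \sqrt\Delta))$ systems. If $\Gamma \leq \eta$, then $\Delta \leq 1.01\eta < \frac14$. So the last pass costs $O(\ell)$, and~\eqref{Cert} gives $E(x) \leq 3\eta$.

Let $\Gamma > \eta$. Then $\Delta \leq 1.01\Gamma$ and $M\|y - x\|_x \leq (\sqrt{2.02} + \sqrt{0.02})\sqrt\Gamma \leq \sqrt{3\Gamma}$. Thus~\eqref{Taylor} applies to $h = \alpha(y - x)$. Together with convexity of $m_x$, it gives
\begin{equation}\label{Decrease}
M^2\bigl(F(x) - F(x + h)\bigr) \;\geq\; \alpha\Gamma - \tfrac34\alpha^2\Gamma \;\geq\; \tfrac14\alpha\Gamma .
\end{equation}
If $\Gamma > \frac15$, the right-hand side is at least $\frac14\sqrt{\Gamma/5}$, and the pass costs $O(\ell\sqrt\Gamma)$. Hence there are finitely many such passes, and their total cost is $O(\ell)$ times the total decrease of $M^2F$.

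If $\eta < \Gamma \leq \frac15$, then $\alpha = 1$ and the pass costs $O(\ell)$. By~\eqref{Decrease} and~\eqref{Cert}, we have $\frac\eta4 < E(x) \leq 3\Gamma \leq \frac35$, and the pass multiplies $E$ by at most $\frac{11}{12}$. As $E$ never increases, there are $O(\ln\frac1\eta)$ such passes.
\end{proof}

The accelerated method will control the Bregman distance covered by a step, which can be much smaller than the initial residual of $F$. We pass from one quantity to the other by doubling the weight of $g$.

\begin{tcolorbox}
\textbf{Procedure 3.} Let $J$ be the least positive integer with $2^J \geq 2M^4$, and let $F_j := 2^{j - J}g + \beta(s;\cdot)$.
\begin{enumerate}
\item Set $z_0 := \nabla\varphi\bigl(s - 2^{-J}\nabla g(\nabla\varphi(s))\bigr)$.
\item For $j = 1, \dots, J$, get $z_j$ by applying Procedure 2 to $F_j$ from $z_{j-1}$. Use the tolerance $\frac15$ for $j < J$, and $\eta$ for $j = J$.
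\item Return $v := z_J$.
\end{enumerate}
\end{tcolorbox}

\begin{lemma}\label{LemProx}
Procedure 3 solves $O\bigl(\ell^2 + \ell M^2\beta(s;v)\bigr)$ linear systems, and its output satisfies
\begin{equation}\label{ProxErr}
\beta\bigl(s - \nabla g(v);\, v\bigr) \;\leq\; 3\eta\,(1 + M^2)^2/M^2 .
\end{equation}
\end{lemma}

\begin{proof}
The class $\mathcal F(M^2, M, M)$ is closed under multiplication by numbers in $(0,1]$, so Lemma~\ref{LemDamped} applies to each $F_j$. The point $z_0$ minimizes the function obtained from $F_0$ by linearizing $g$ at $\nabla\varphi(s)$. The diameter of $Q$ is at most $2$, so on $Q$ the function $g$ exceeds its linearization by a number in $[0, 2M^2]$. Hence $M^2(F_0(z_0) - \min_Q F_0) \leq 2^{1-J}M^4 \leq 1$. By Lemma~\ref{LemDamped}, we also have $M^2(F_j(z_j) - \min_Q F_j) \leq 1$ for $j \geq 1$. Since $F_j = 2F_{j-1} - \beta(s;\cdot)$, it follows that
$$
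M^2\bigl(F_j(z_{j-1}) - F_j(z_j)\bigr) \;\leq\; 2 + M^2\bigl(\beta(s;z_j) - \beta(s;z_{j-1})\bigr).
$$
The sum of the right-hand sides is at most $2J + M^2\beta(s;v)$. As $J = O(\ell)$, Lemma~\ref{LemDamped} gives the bound on the number of systems.

Let $\bar v$ minimize $F = F_J$, and put $\bar s := s - \nabla g(\bar v)$, so that $\bar v = \nabla\varphi(\bar s)$. Then
$$
\xi \;:=\; F(v) - F(\bar v) \;=\; \bigl[g(v) - g(\bar v) - \la\nabla g(\bar v), v - \bar v\ra\bigr] + \beta(\bar s; v).
$$
Hence $\beta(\bar s;v) \leq \xi$, and $\|v - \bar v\|^2 \leq 2\xi$ by~\eqref{Breg}. For $s^+ := s - \nabla g(v)$ we have $\|s^+ - \bar s\|_* \leq M^2\|v - \bar v\|$. Since $\nabla\varphi$ is $1$-Lipschitz,
$$
\beta(s^+;v) \;\leq\; \beta(\bar s;v) + \la s^+ - \bar s, \bar v - v\ra + \tfrac12\|s^+ - \bar s\|_*^2 \;\leq\; (1 + M^2)^2\xi .
$$
Finally, $\xi \leq 3\eta/M^2$ by Lemma~\ref{LemDamped}.
\end{proof}

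\section{Accelerated Rate Analysis}\label{SecRate}

Given a target accuracy $\eps > 0$, we fix all parameters in advance:
\begin{equation}\label{Params}
\boxed{
\begin{gathered}
N := \Bigl\lceil\, 2 + \Bigl(\frac{L_1\Theta^2}{\eps}\Bigr)^{1/3} + \Bigl(\frac{L_2\Theta^{3/2}}{\eps}\Bigr)^{2/7} + (\kappa^2\Theta)^{1/3} \Bigr\rceil,\\[4pt]
\gamma := 1/N, \qquad M := 6\sqrt{N/\Theta}, \qquad \eta := (7N)^{-3}.
\end{gathered}}
\end{equation}

\begin{tcolorbox}
\textbf{Main method.} Set $A_0 := 1/L_1$, $s_0 := 0$, $v_0 := \nabla\varphi(0)$ and $x_0 := \nabla\varphi(-A_0\nabla f(v_0))$. For $k = 0, 1, \dots$, while $A_k < 3\Theta/\eps$:
\begin{enumerate}
\item Set $A_{k+1} := A_k/(1 - \gamma)$ and $g_k(v) := A_{k+1}f\bigl(\gamma v + (1 - \gamma)x_k\bigr)$.
\item Compute $v_{k+1}$ by Procedure 3 with $g = g_k$ and $s = s_k$.
\item Set $x_{k+1} := \gamma v_{k+1} + (1 - \gamma)x_k$ and $s_{k+1} := s_k - \nabla g_k(v_{k+1})$.
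\end{enumerate}
\end{tcolorbox}

Every operator $G$ passed to Procedure 1 is a positive multiple of a Hessian of $f$. So all linear systems have the form~\eqref{System}.

\begin{theorem}\label{ThUpper}
Let $(Q,d)$ be admissible and let $f \in \mathcal F(L_1, L_2, \kappa)$. With the parameters~\eqref{Params}, the main method stops at a point $x_K \in Q$ with $f(x_K) - f^\star \leq \eps$. In total, it solves $O(N\ln^3N)$ linear systems.
\end{theorem}

\begin{proof}
We first check that Lemma~\ref{LemProx} applies. In every iteration, $A_{k+1} \leq 2A_k \leq 6\Theta/\eps$. By the definition of $N$,
$$
\gamma^2A_{k+1}L_1 \leq \frac{6N}{\Theta} \leq M^2, \qquad
\gamma^3A_{k+1}L_2 \leq 6\sqrt{N/\Theta} = M, \qquad
\gamma\kappa \leq \sqrt{N/\Theta} \leq M.
$$
The three left-hand sides are the constants of $g_k$ in~\eqref{A1} and~\eqref{A2}. Thus $g_k \in \mathcal F(M^2, M, M)$.

Next, $A_k \geq e^{k/N}/L_1$ and $L_1\Theta/\eps \leq N^3$. So the number of iterations satisfies
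\begin{equation}\label{KBound}
K \;\leq\; \lceil N\ln(3N^3)\rceil \;\leq\; 3N^2 .
\end{equation}
Since $1 + M^2 \leq 37N$, inequality~\eqref{ProxErr} gives
\begin{equation}\label{Err}
\beta(s_{k+1}; v_{k+1}) \;\leq\; \frac{3\,(37N)^2\,\Theta}{(7N)^3 \cdot 36N} \;\leq\; \frac{\Theta}{3N^2}.
\end{equation}

Let $x^\star$ be a solution, and put $\Phi_k := A_k(f(x_k) - f^\star) + \beta(s_k;x^\star) \geq 0$. By~\eqref{A1}, \eqref{Breg} and the definition of $x_0$,
$$
f(x_0) \;\leq\; f(v_0) + \la\nabla f(v_0), x_0 - v_0\ra + L_1d(x_0) \;\leq\; f^\star + L_1d(x^\star).
$$
Hence $\Phi_0 \leq 2\Theta$. By convexity of $g_k$ and of $f$,
$$
A_{k+1}f(x_{k+1}) + \la s_k - s_{k+1}, x^\star - v_{k+1}\ra \;\leq\; g_k(x^\star) \;\leq\; A_kf(x_k) + (A_{k+1} - A_k)f^\star .
$$
The definition of $\beta$ gives the identity
$$
\la s_k - s_{k+1}, v_{k+1} - x^\star\ra \;=\; \beta(s_k;x^\star) - \beta(s_{k+1};x^\star) - \beta(s_k;v_{k+1}) + \beta(s_{k+1};v_{k+1}).
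$$
Together, these relations yield $\Phi_{k+1} + \beta(s_k;v_{k+1}) \leq \Phi_k + \beta(s_{k+1};v_{k+1})$. Summing over $k$ and using~\eqref{KBound} and~\eqref{Err}, we get
\begin{equation}\label{Invariant}
\boxed{\;\Phi_K + \sum_{k = 0}^{K - 1}\beta(s_k;v_{k+1}) \;\leq\; 3\Theta.\;}
\end{equation}

The first term of~\eqref{Invariant} bounds the error: $f(x_K) - f^\star \leq 3\Theta/A_K \leq \eps$. The second term bounds the work. Indeed, $\ell = O(\ln N)$ and $M^2\Theta = 36N$. By Lemma~\ref{LemProx} and~\eqref{KBound}, the number of linear systems is
$$
O\Bigl(K\ell^2 + \ell M^2\sum_{k = 0}^{K - 1}\beta(s_k;v_{k+1})\Bigr) \;=\; O(K\ell^2 + N\ell) \;=\; O(N\ln^3N).
$$
\end{proof}

\begin{corollary}\label{CorSmooth}
Let $Q$ be the simplex or the spectrahedron of order $n \geq 3$. Let $f$ satisfy~\eqref{A1} and have an $L_2$-Lipschitz Hessian on $Q$. For any given $k \geq 2$, the method finds with $O(k\ln^3k)$ linear systems a point $x \in Q$ such that
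$$
f(x) - f^\star \;\leq\; \frac{L_1\ln^2n}{k^3} + \frac{L_2\ln^{3/2}n}{k^{7/2}} .
$$
\end{corollary}

\begin{proof}
Take $\kappa = 0$, and take $\eps$ equal to the right-hand side. Then $N \leq 2k + 3$.
\end{proof}

The same result holds for the unit balls of the $\ell_1$-norm and of the nuclear norm. They are the images of a simplex and of a spectrahedron under the linear maps $(x, x') \mapsto x - x'$ and $X \mapsto 2X_{12}$, where $X_{12}$ is the off-diagonal block. Both maps have norm one, so they preserve~\eqref{A1} and~\eqref{A2}.

\section{Matrix Games and Semidefinite Problems}\label{SecGames}

Let $(Q', d')$ be a second admissible pair, in its own normed space, with conjugate function $\varphi'$ and size $\Theta'$. Consider the nonsmooth objective
\begin{equation}\label{Saddle}
f(x) \;=\; f_0(x) + \max_{y \in Q'}\la Cx + c, y\ra, \qquad f_0 \in \mathcal F(L_1, L_2, 0),
\end{equation}
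where $C$ is linear and $\|C\| := \max_{\|x\| \leq 1}\|Cx\|_* > 0$. Here we also allow $L_1 = 0$.

\begin{corollary}\label{CorGames}
For admissible $(Q,d)$ and $(Q',d')$, an $\eps$-minimizer of~\eqref{Saddle} over $Q$ can be found with $O(N\ln^3N)$ linear systems, where
$$
N \;=\; O\Bigl(1 + \bigl(\Theta\Theta'(\Theta + \Theta')\bigr)^{1/3}\Bigl(\frac{\|C\|}{\eps}\Bigr)^{2/3} + \Bigl(\frac{L_1\Theta^2}{\eps}\Bigr)^{1/3} + \Bigl(\frac{L_2\Theta^{3/2}}{\eps}\Bigr)^{2/7}\Bigr).
$$
In particular, if $f_0 = 0$ and each of $Q$ and $Q'$ is a simplex or a spectrahedron of order at most $n$, then $N = O\bigl(1 + (\|C\|/\eps)^{2/3}\ln n\bigr)$.
\end{corollary}

\begin{proof}
We use the smoothing of~\cite{Nes05}. Let $\mu := \eps/(2\Theta')$ and $f_\mu(x) := f_0(x) + \mu\varphi'((Cx + c)/\mu)$. Then $f - \frac\eps2 \leq f_\mu \leq f$. The gradient of $\varphi'$ is $1$-Lipschitz and $\varphi'$ satisfies~\eqref{Adm}, so
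$$
f_\mu \;\in\; \mathcal F\bigl(L_1 + \|C\|^2/\mu,\; L_2,\; 2\|C\|/\mu\bigr).
$$
Apply Theorem~\ref{ThUpper} to $f_\mu$ with accuracy $\eps/2$.
\end{proof}

For a matrix game, $\|C\|$ is the largest absolute value of a payoff, and a second run gives a strategy for the other player. A linear system of order $n$ can be solved in arithmetic depth $O(\ln^2n)$ with polynomial work~\cite{Csa76}. Thus, in the real-number model with elementary functions, games with payoffs in $[-1,1]$ can be solved in parallel depth $\tilde O(\eps^{-2/3})$ and with work polynomial in $n$ and $1/\eps$.

The corollary also covers the minimization of $\lambda_{\max}(\sum_i x_iC_i)$ over the simplex, and of $\max_i[\la C_i, X\ra + c_i]$ over the spectrahedron. In both cases, $\|C\|$ is the largest spectral norm of the symmetric matrices $C_i$.

\section{Lower Complexity Bounds}\label{SecLower}

One exact Hessian determines a quadratic function, so a lower bound must restrict how the Hessian is used. Let $H$ be an unknown square matrix with $\la Hu,u\ra \geq 0$ for all $u$. A \emph{Newton oracle} receives a diagonal matrix $D \succeq 0$ and a vector $b$, and returns
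\begin{equation}\label{Oracle}
u = (I + DH)^{-1}b \qquad\text{and}\qquad Hu .
\end{equation}
The inverse exists: if $u = -DHu$, then $0 \leq \la Hu,u\ra = -\la DHu,Hu\ra$, so $u = -DHu = 0$. We consider two problems on the simplex:
\begin{itemize}
\item[(a)] $f(x) = \frac12\la Hx,x\ra + \la c,x\ra$, where $H$ is symmetric and $c$ is known;
\item[(b)] $f(x) = \max_j(Cx)_j$, where the oracle uses the operator $H(x,y) := (C^\top y, -Cx)$.
\end{itemize}

The choice $D = 0$ gives matrix--vector products. A positive $D$ gives the systems with matrix $H + D^{-1}$, such as those of logarithmic barrier methods. Computations that do not involve $H$ are free.

On both problems, our method belongs to this model, with $O(1)$ calls per linear system. Indeed, on the simplex $\nabla^2\varphi = \Diag(y) - yy^\top$ with $y = \nabla\varphi$. So~\eqref{System} can be written as $(I + WH)u = b$, where $W$ differs from a nonnegative diagonal matrix by a term of rank one in case (a), and of rank two in case (b). By the Woodbury formula, this takes at most three calls.

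\begin{theorem}\label{ThLower}
Let $k \geq 1$, $L > 0$ and $n := 1 + 64(k+1)^2(k+2)^3$. Consider any deterministic method that makes at most $k$ calls to the Newton oracle, has no other access to the matrix, and returns $\hat x \in \Delta_n$.
\begin{itemize}
\item[(a)] For quadratic problems, there is an instance with $H \succeq 0$ and $|H_{ij}| \leq L$ (so that $L_1 = L$ and $L_2 = 0$) for which
$$
f(\hat x) - f^\star \;\geq\; \frac{L}{8(k+2)^3}.
$$
\item[(b)] For games, there is a matrix $C \in \R^{8(k+1) \times n}$ with $|C_{ij}| \leq L$ for which
$$
f(\hat x) - f^\star \;\geq\; \frac{L}{4(k+2)^{3/2}}.
$$
\end{itemize}
\end{theorem}

\begin{proof}
By scaling, we may take $L = 2$. We may also assume that exactly $k$ queries $(D_l,b_l)$ are made. Put $m := k + 1$ and $\delta := \frac1{4(m+1)}$. We treat the output as a last query $(D_m,b_m) := (0,\hat x)$. Split the $n$ coordinates into groups $I_0 = \{0\}, I_1, \dots, I_m$, where each $I_l$ with $l \geq 1$ consists of $T := 64m(m+1)^2$ blocks of size $m + 1$.

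\emph{The chain.} Let $p_1 := e_0$. After receiving query $l \in \{1, \dots, m\}$, we choose two vectors supported on $I_l$.
\begin{itemize}
\item The vector $p_{l+1}$ is orthogonal to $b_1, \dots, b_l$. It equals $1$ on one block $\Pi_l$, and its other entries are at most $\delta$ in absolute value.

To find it, sum each of $b_1, \dots, b_l$ over the blocks of $I_l$. Let $P$ be the orthogonal projector onto the span of the resulting $l$ vectors in $\R^T$. Since $\tr P \leq m$, some $j$ has $\|Pe_j\|_2^2 = P_{jj} \leq m/T = \delta^2/4$. Let $p_{l+1}$ be constant on each block, with the values given by $(e_j - Pe_j)/(1 - P_{jj})$.

\item The vector $q_l \neq 0$ is supported on $\Pi_l$ and is orthogonal to $b_1, \dots, b_{l-1}$ and to $D_lp_{l+1}$. It exists because these are $l \leq m$ equations in $m + 1$ unknowns. We scale it so that $\|q_l\|_\infty = 1$ and $q_l$ equals $1$ at some coordinate $i_l \in \Pi_l$.
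\end{itemize}
Put $a_l := p_l - q_l$. This vector is supported on $I_{l-1} \cup I_l$. We need three properties of the construction.

First, for any $j < m$,
\begin{equation}\label{Hidden}
u \in b_j + D_j\operatorname{span}\{e_0, a_1, \dots, a_j\} \quad\Longrightarrow\quad \la a_l,u\ra = 0 \;\text{ for all } l > j.
\end{equation}
Indeed, such a $u$ coincides with $b_j$ on $I_{j+1}, \dots, I_m$, and on $I_j$ it differs from $b_j$ by a multiple of $D_jq_j$. For $l > j$, both $p_l$ and $q_l$ are orthogonal to $b_j$. The only one of these vectors that meets $I_j$ is $p_{j+1}$, and $\la p_{j+1},D_jq_j\ra = 0$.

Second, $p_{l+1} - q_l \geq -\delta$ on $I_l$, and $\la p_{m+1},\hat x\ra = 0$. Since $\hat x \in \Delta_n$, the numbers $r_l := \la a_l,\hat x\ra$ satisfy
\begin{equation}\label{Sum}
\sum_{l = 1}^m r_l \;=\; \hat x_0 + \sum_{l = 1}^m\la p_{l+1} - q_l,\hat x\ra \;\geq\; \hat x_0 - \delta .
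\end{equation}

Third, let $x^\circ \in \Delta_n$ be uniform on $\{0, i_1, \dots, i_m\}$. Then $\la a_l,x^\circ\ra = 0$ for all $l$, and $x^\circ_0 = 4\delta$.

\emph{Quadratic problems.} Let $\zeta := \frac1{m(m+1)}$ and $c := -\zeta e_0$. We answer query $j$ using the matrix $H_j := \sum_{l \leq j}a_la_l^\top$, and at the end we set $H := H_m$. The answer satisfies $u_j = b_j - D_jH_ju_j$. By~\eqref{Hidden}, $Hu_j = H_ju_j$, so all answers are correct for $H$. Each coordinate is in the support of at most two vectors $a_l$, whose entries lie in $[-1,1]$. Hence $|H_{ij}| \leq 2$. We have $f(x^\circ) = -4\zeta\delta$, whereas by~\eqref{Sum}
$$
f(\hat x) \;\geq\; \sum_{l = 1}^m\bigl(\tfrac12r_l^2 - \zeta r_l\bigr) - \zeta\delta \;\geq\; -\tfrac12m\zeta^2 - \zeta\delta \;=\; -3\zeta\delta .
$$
The error is at least $\zeta\delta \geq \frac1{4(m+1)^3}$, which proves (a).

\emph{Games.} Queries and answers now have an $x$-part and a $y$-part. We build the chain from the $x$-parts. Let $\zeta := (2m)^{-1/2}$. We answer query $j$ using the payoff matrix
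$$
C_j \;:=\; \sum_{l \leq j}\sigma_la_l^\top - \zeta\mathbf 1e_0^\top, \qquad \sigma_l = (\omega_l, -\omega_l) \in \R^{8m},
$$
and at the end we set $C := C_m$. To choose $\omega_l$, intersect the cube $[-1,1]^{4m}$ with the following homogeneous equations: $\omega_l$ is orthogonal to $\omega_1, \dots, \omega_{l-1}$, and $\sigma_l$ is orthogonal to the $y$-parts of the earlier answers $u_1, \dots, u_{l-1}$. Let $\omega_l$ be a vertex of this polytope. There are fewer than $2m$ equations, so at least $2m$ entries of $\omega_l$ equal $\pm1$.

The choice of the vectors $\sigma_l$ gives $Cu_j^x = C_ju_j^x + \sum_{l > j}\sigma_l\la a_l,u_j^x\ra$ and $C^\top u_j^y = C_j^\top u_j^y$. Since $u_j^x = b_j^x - D_j^xC_j^\top u_j^y$, the last sum vanishes by~\eqref{Hidden}. So all answers are correct for $C$. Also $|C_{ij}| \leq 2$, since coordinate $0$ is in the support of $a_1$ only.

As before, $f(x^\circ) = -4\zeta\delta$. The vectors $\omega_l \in \R^{4m}$ are orthogonal and $\|\omega_l\|_2^2 \geq 2m$. Together with~\eqref{Sum}, this gives
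$$
f(\hat x) \;=\; \Bigl\|\sum_{l = 1}^mr_l\omega_l\Bigr\|_\infty - \zeta\hat x_0 \;\geq\; \frac{\|r\|_2}{\sqrt2} - \zeta\hat x_0 \;\geq\; \zeta\Bigl(\sum_{l = 1}^mr_l - \hat x_0\Bigr) \;\geq\; -\zeta\delta .
$$
The error is at least $3\zeta\delta \geq \frac12(m+1)^{-3/2}$, which proves (b).
\end{proof}

In these examples $n = O(k^5)$, so $\ln n = O(\ln(k+1))$. Hence, for quadratic problems on the simplex and for matrix games, Corollaries~\ref{CorSmooth} and~\ref{CorGames} match Theorem~\ref{ThLower} up to powers of $\ln k$.

\section{Discussion}

Without constraints, Newton's method has rates that do not involve $L_1$ at all~\cite{Doi26}. On a high-dimensional simplex, this is impossible for deterministic methods built from diagonally scaled Newton systems. The constraints cost $(L_1/\eps)^{1/3}$ systems, up to logarithms. In our upper bound this cost is added to the usual second-order term $(L_2/\eps)^{2/7}$ and does not multiply it. The upper bound is the same on the spectrahedron.

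We have counted linear systems, whose size depends on the dimension. We make no claim that the total arithmetic cost is below that of first-order methods. Our method also needs the constants of the problem, and its nested loops lose a factor $\ln^3N$. A single-loop version, as simple as the method of~\cite{Doi26}, would be valuable.

The adversary in Theorem~\ref{ThLower} sees each scaling before it chooses the next link. The theorem therefore says nothing about randomized methods, or about methods that read the entries of the matrix. Whether such methods can solve matrix games with substantially fewer than $\eps^{-2/3}$ linear systems, at a polylogarithmic price in the dimension, remains open.

\end{document}
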